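# Two States Force Any Equilibrium of a Generic Bimatrix Game: A Limit on Algorithms for Discounted Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rao, Chandrasekaran, and Nair suggested extending their second algorithm for discounted stochastic games to the two-person nonzero-sum case, by solving the auxiliary bimatrix game of each state with the Lemke–Howson method. We ask which equilibria such a subroutine can afford to miss. Call an equilibrium of a bimatrix game forced if some two-person discounted stochastic game has a unique stationary equilibrium, which produces that auxiliary game and that play in one state. We prove that an isolated equilibrium can be forced if and only if it is quasi-strict and no other equilibrium has the same pair of payoffs. Two states then suffice, for every discount factor in (0, 1), and uniqueness survives small perturbations of the data. Consequently, the extended algorithm has a fixed point in almost every two-state game only if its subroutine can return every equilibrium of almost every bimatrix game. An explicit example with two states and two alternatives per player defeats the Lemke–Howson version.

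## 1. Introduction

A discounted stochastic game can be studied one state at a time. Given an estimate of the future payoffs, each state presents an auxiliary one-shot game, and a stationary solution is one whose payoffs reproduce the estimate. In the zero-sum theory of Shapley (Ref. 1), any optimal strategies of the auxiliary games will serve.

Rao, Chandrasekaran, and Nair (Ref. 2) built two algorithms on this fact. Their Algorithm II, which is the iteration of Pollatschek and Avi-Itzhak (Ref. 3), alternates between solving the auxiliary games and evaluating the resulting strategies. Van der Wal (Ref. 4) showed that it can cycle, contrary to the proof in Ref. 2. The solution is nevertheless always a fixed point, and safeguards such as those of Badger, Huang, and Petrik (Ref. 5) restore convergence.

Reference 2 closes by proposing to use Algorithm II for nonzero-sum games, with the Lemke–Howson method (Ref. 6) as the subroutine. It asserts that the values are then monotone. Stationary equilibria do exist, by Fink (Ref. 7) and Sobel (Ref. 8), but the subroutine must now select among equilibria with different payoffs.

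Kearns, Mansour, and Singh (Ref. 9) reported that value iteration can fail to converge under any fixed selection. Zinkevich, Greenwald, and Littman (Ref. 10) showed that the auxiliary games do not determine the equilibrium strategies. In their games the players take turns, so an auxiliary game in which a player randomizes is degenerate. Their examples therefore do not rule out a subroutine that allows every equilibrium of a degenerate game and selects only in nondegenerate ones.

We show that even nondegenerate games leave almost no room for selection. Theorem 2.1 characterizes the isolated equilibria that two-person stochastic games can force. These include all equilibria of almost all bimatrix games, and two states suffice, which is the least possible number. Theorem 4.1 deduces that a subroutine which discards equilibria on a nonnull set of bimatrix games leaves the algorithm without a fixed point on a nonnull set of two-state games. A better starting point or step size cannot repair this.

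The closest static result is due to von Schemde and von Stengel (Ref. 11), and was extended by Govindan, Laraki, and Pahl (Ref. 12). It says that an isolated equilibrium can be made unique by adding inferior strategies exactly when its index is +1. Adding a state also reaches the equilibria of index −1, provided they meet the conditions of Theorem 2.1.

As in Ref. 12, we first remove the unwanted solutions by a homotopy and then realize the resulting map by a game. The difficulty here is that the second state can influence the first only through two numbers, which multiply a single matrix common to both players. Our realization uses imitation to compute a fixed point, an idea of McLennan and Tourky (Ref. 13). The explicit example adapts the feedback loop of Ref. 10.

## 2. Nonzero-Sum Stochastic Games with Discounted Payoff

There are $N$ states, with finitely many alternatives for Players I and II in each. In state $i$, alternatives $k,l$ yield a reward pair $q_i^{kl}\in\mathbb R^2$ and lead to state $j$ with probability $p_{ij}^{kl}$. The discount factor is $\beta\in(0,1)$. A *payoff* means a pair unless a player is named.

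For $V=(V_1,\dots,V_N)$ with $V_j\in\mathbb R^2$, the auxiliary game $G_i(V)$ is the bimatrix game with entries

$$q_i^{kl}+\beta\sum_j p_{ij}^{kl}V_j. \tag{1}$$

A *stationary equilibrium* is a stationary pair $(x,y)$ that is an equilibrium from every initial state. One always exists. Moreover, $(x,y)$ is a stationary equilibrium with payoffs $V$ exactly when, for every $i$, $(x_i,y_i)$ is an equilibrium of $G_i(V)$ with payoff $V_i$ (Refs. 7–8).

Let $e=(x^*,y^*)$ be an equilibrium of an $m\times n$ game $G=(A,B)$, with supports $S$ and $T$. It is *quasi-strict* if every unused alternative is strictly inferior. Let the columns of $E$ be a basis of the vectors supported in $S$ with sum zero, and define $F$ likewise for $T$. Put

$$\hat A=E^{\top}AF,\qquad \hat B=E^{\top}BF. \tag{2}$$

Call $e$ *regular* if it is quasi-strict and these two matrices are square and invertible.

An isolated quasi-strict equilibrium is regular. Indeed, $\hat Aw=0$ makes $(x^*,y^*+\epsilon Fw)$ an equilibrium for small $\epsilon$, so $w=0$. The same argument applies to $\hat B^{\top}$.

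The linear indifference equations give two standard properties of a regular $e$.

* **(R1)** No other equilibrium of $G$ has the same supports, and none shares either strategy with $e$.
* **(R2)** Every game near $G$ has exactly one equilibrium near $e$. This *continuation* of $e$ is regular and depends smoothly on the game.

We say that a stochastic game *forces* $(G,e)$ if it has exactly one stationary equilibrium $(x,y)$, with payoffs $V$, and

$$G_1(V)=G,\qquad (x_1,y_1)=e.$$

**Theorem 2.1.** For an isolated equilibrium $e$ of a bimatrix game $G$, the following are equivalent.

(a) Some two-person discounted stochastic game forces $(G,e)$.

(b) The equilibrium $e$ is quasi-strict, and no other equilibrium of $G$ has the same payoff.

(c) For every $\beta\in(0,1)$, some two-state game with all transition probabilities in $[1/4,3/4]$ forces $(G,e)$.

The game in (c) can be chosen so that every game with sufficiently close rewards and transition probabilities has a unique stationary equilibrium, which depends smoothly on these data.

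With one state, every equilibrium of the auxiliary game is a stationary equilibrium. Two states are therefore necessary whenever $G$ has more than one equilibrium.

**Proof that (a) implies (b).** Let $(x,y)$ be the unique stationary equilibrium, with payoffs $V$. Another equilibrium of $G$ with the same payoff could replace $e$ in state 1, so there is none.

For quasi-strictness, whose one-shot counterpart is in Jansen (Ref. 14), suppose that an unused column is a best reply in state 1. Raise Player II's rewards in that column by $\epsilon$. Let $(x^\epsilon,y^\epsilon)$ be a stationary equilibrium of the changed game. By uniqueness, it tends to $(x,y)$ as $\epsilon\to0$, and its payoffs tend to $V$.

For small $\epsilon$, every row used by $x_i^\epsilon$ is a best reply to $y_i$ in $G_i(V)$. Thus $x^\epsilon$ is optimal against $y$. Every column used by $y$ is also used by $y^\epsilon$, so $y$ is optimal against $x^\epsilon$ in the changed game. Since $y$ never collects the added reward, it is also optimal in the original game.

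Uniqueness now gives $x^\epsilon=x$. But $y$ is not optimal against $x$ in the changed game, because one use of the improved column gains $\epsilon$. This is a contradiction. Rows are treated symmetrically. ∎

Clearly (c) implies (a). The remaining assertions are proved in Section 3.

## 3. Constructions

Assume (b), so that $e$ is regular, and fix $\beta$. We may take the payoff $g^*$ of $e$ to be zero. Indeed, if a game forces $(G-g^*,e)$, then adding $(1-\beta)g^*$ to all its rewards gives a game that forces $(G,e)$.

Let state $i\in\{1,2\}$ have reward matrices $(A_i,B_i)$, and let it lead to state 2 with probability $\frac12+P_i^{kl}$. Put $u=\beta(V_2-V_1)\in\mathbb R^2$. Up to the constant $\beta(V_1+V_2)/2$, the game $G_i(V)$ is

$$\Gamma_i(u)=(A_i+u_1P_i,\;B_i+u_2P_i). \tag{3}$$

Stationary equilibria thus correspond to triples $(u,e_1,e_2)$ in which $e_i$ is an equilibrium of $\Gamma_i(u)$, with payoff $\pi_i$, and

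$$\pi_1=\pi_2-u/\beta. \tag{4}$$

Their payoffs are $V_i=\pi_i+\beta(\pi_1+\pi_2)/[2(1-\beta)]$.

We take $(A_1,B_1)=(A,B)$. Construction I chooses $P_1$, together with a surface in the space of pairs $(u,\pi_1)$ that meets the equilibria of state 1 only at $e$. Construction II designs state 2 so that the right side of (4) follows this surface.

### 3.1. Construction I: The First State

*Step (1).* Change the basis $E$ so that $\hat A=I$. Replacing $F$ by $FX$ and $E$ by $E(X^{-1})^{\top}$ preserves this and conjugates $C=-\hat B$. We may therefore take $C$ in real Schur form, with its negative eigenvalues last. Group those eigenvalues in consecutive pairs, leaving at most the last one unpaired.

Define a block diagonal matrix $D$ according to the diagonal blocks of $C$.

* For a positive scalar, or a $2\times2$ block with nonreal eigenvalues, use the identity.
* For a block $\begin{pmatrix}c_1&c\\0&c_2\end{pmatrix}$ with $c_1,c_2<0$, use $\begin{pmatrix}0&d\\-d&0\end{pmatrix}$, where $d=\pm1$ and $dc\ge0$.
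* For an unpaired negative scalar $-\gamma$, use $0$.

If $e$ is pure, these matrices are empty and count as invertible.

*Step (2).* Define an $m\times n$ matrix $Q_0$ as follows. Its $S\times T$ block is determined by

$$Q_0y^*=0\ \text{ on }S,\qquad x^{*\top}Q_0=0\ \text{ on }T,\qquad E^{\top}Q_0F=D.$$

Its entries are $-1$ for $k\notin S,\ l\in T$, they are $+1$ for $k\in S,\ l\notin T$, and they are $0$ for $k\notin S,\ l\notin T$.

Let $X_0$ be the set of mixed strategies $x$ supported in $S$ with $x^{\top}Q_0=0$ on $T$. Define $Y_0$ symmetrically.

*Step (3).* If $D$ is invertible, then $X_0=\{x^*\}$ and $Y_0=\{y^*\}$. In this case put $Q_1=0$.

Otherwise, let $x^\circ,y^\circ$ be the last columns of $E,F$. The sets $X_0,Y_0$ are the segments

$$x=x^*+\sigma x^\circ,\quad \sigma_-\le\sigma\le\sigma_+,\qquad\qquad y=y^*+\tau y^\circ,\quad \tau_-\le\tau\le\tau_+,$$

where $\sigma_-,\tau_-<0<\sigma_+,\tau_+$. On these segments, for certain constants $\alpha,\alpha'$,

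$$x^{\top}Ay=\sigma\tau+\alpha\tau,\qquad x^{\top}By=\gamma\sigma\tau+\alpha'\sigma. \tag{5}$$

Choose $Q_1$ so that $x^{\top}Q_1y=\sigma+\kappa\tau$ there. The number $\kappa>0$ is arbitrary, apart from at most two values excluded below.

*Step (4).* For small $\epsilon>0$, take $Q^\epsilon$ within $\epsilon$ of $Q_1$ such that

$$P=Q_0+\epsilon Q^\epsilon$$

lies outside a null set specified below. Let $P_1$ be a positive multiple of $P$ with entries in $[-1/4,1/4]$.

To state what this achieves, define the closed set

$$Z=\{(u,g): g\text{ is an equilibrium payoff of }\Gamma_1(u)\}\subset\mathbb R^4.$$

For $u$ near zero, the continuation of $e$ has a payoff of the form $(\varphi_1(u_1),\varphi_2(u_2))$. The functions $\varphi_j$ are smooth and vanish at zero.

**Proposition 3.1.** For small $\epsilon$, there are a matrix $\Lambda=\operatorname{diag}(\lambda_1,\lambda_2)$ with $|\lambda_j|>|\varphi_j'(0)|$ and continuous maps $U,W:\mathbb R^2\to\mathbb R^2$ such that

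$$(U(z),W(z))=\begin{cases}(z,\Lambda z)&\text{for small }|z|,\\ (z,-z/\beta)&\text{for large }|z|,\end{cases} \tag{6}$$

$$(U(z),W(z))\notin Z\qquad\text{for all }z\ne0. \tag{7}$$

**Proof.** Multiplying $P$ by a positive constant only rescales $u$. We therefore work with $P_1=P$ until part (vi).

We use the following terms for any two-parameter family of games.

* A *ring* at an isolated equilibrium payoff is a small circle around it in the payoff plane, with the parameter held fixed.
* An *outer ring* is a circle in that plane enclosing all equilibrium payoffs of the game.
* Two loops are *equivalent* if, up to reversal of direction, they are freely homotopic in the complement of the graph of equilibrium payoffs.

If a payoff varies continuously along a parameter path and stays a distance bounded below from all other equilibrium payoffs, then its rings at the two ends are equivalent. We call this *transporting* the ring.

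The main task is to show that the ring at the payoff of $e$ is equivalent to an outer ring.

**(i) The equilibrium $e$ continues over a large rectangle.** For $t\ge0$, the diagonal blocks of $I+tD$ and $C+tD$ are invertible. For the paired negative eigenvalues, their determinants are $1+t^2$ and $c_1c_2+dct+t^2$; the other cases are immediate. The inverses of these blocks are bounded on $t\ge0$, and the off-diagonal blocks do not depend on $t$. Hence

$$\sup_{t\ge0}\|(\hat A+tD)^{-1}\|<\infty,\qquad \sup_{t\ge0}\|(\hat B-tD)^{-1}\|<\infty. \tag{8}$$

Let $\bar t>0$ be small, and consider the rectangle

$$0\le u_1\le\bar t/\epsilon,\qquad -\bar t/\epsilon\le u_2\le0. \tag{9}$$

The vector $y=y^*+Fw$ makes the rows in $S$ equally good exactly when

$$(\hat A+u_1D+\epsilon u_1E^{\top}Q^\epsilon F)\,w=-\epsilon u_1E^{\top}Q^\epsilon y^*.$$

By (8), this has a unique solution $w=O(\bar t)$, uniformly in $u$ and $\epsilon\le1$. The common payoff of these rows is $x^{*\top}(A+\epsilon u_1Q^\epsilon)y=O(\bar t)$. A row $k\notin S$ pays $(Ay^*)_k-u_1+O(\bar t)$, where $(Ay^*)_k<0$. The same estimates hold for the columns.

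We can thus fix $\bar t$, independently of $\epsilon$, so that $\Gamma_1(u)$ has a regular equilibrium $e(u)$ with supports $S,T$ throughout (9). It is continuous in $u$, and $e(0)=e$. Its probabilities on $S$ and $T$ have a positive lower bound independent of $\epsilon$.

**(ii) A reduced game.** For $t=(t_1,t_2)\in(0,\infty)^2$, let $\Gamma_0(t)$ be the game

$$(A+t_1Q_1,\;B-t_2Q_1)$$

with strategies restricted to $X_0\times Y_0$. We claim that there is $t^\circ\in(0,\bar t)^2$ with three properties:

* The game $\Gamma_0(t^\circ)$ has finitely many equilibria, and their payoffs are distinct.
* Exactly one of them, $M$, has supports $S,T$.
* Within the family $\Gamma_0$, the ring at the payoff of $M$ is equivalent to an outer ring.

This is trivial if $X_0$ and $Y_0$ are points. Otherwise, by (5), Player I's payoff has slope $\tau+t_1$ in $\sigma$, and Player II's has slope $\gamma\sigma-\kappa t_2$ in $\tau$. Put $t_1^*=-\tau_-$ and $t_2^*=\gamma\sigma_+/\kappa$. When $t_1<t_1^*$ and $t_2<t_2^*$, the equilibria are

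$$L=(\sigma_-,\tau_-),\qquad M=(\kappa t_2/\gamma,\,-t_1),\qquad H=(\sigma_+,\tau_+).$$

Only $M$ has supports $S,T$. On the two edges of this region, the following happens.

* At $t_1=t_1^*$, $t_2<t_2^*$, the equilibria are $H$ and the segment $LM$, on which Player I's payoff is constant. For larger $t_1$, only $H$ remains.
* At $t_2=t_2^*$, $t_1<t_1^*$, the equilibria are $L$ and the segment $MH$, on which Player II's payoff is constant. For larger $t_2$, only $L$ remains.

At $t_1^*$, Player I's payoffs at $H$ and $L$ differ by $\kappa t_1^*(\tau_+-\tau_-)$ plus a number independent of $\kappa$. At $t_2^*$, Player II's payoffs at $H$ and $L$ differ by $-\gamma\sigma_+(\sigma_+-\sigma_-)/\kappa$ plus such a number. We exclude the values of $\kappa$, at most two, for which either difference vanishes.

Player I's payoffs at $L,M,H$ depend only on $t_1$. At $L$ and $H$ they are affine with different slopes, and at $M$ the payoff is the quadratic $-t_1(\alpha+\kappa t_1)$. They are therefore distinct for all but finitely many $t_1$. The same holds for Player II and $t_2$, the payoff at $M$ being $(\alpha'-t_2)\kappa t_2/\gamma$. Choose $t_j^\circ<\min(\bar t,t_j^*)$ so that each player's three payoffs are distinct.

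Hold $t_2=t_2^\circ$. At $t_1=t_1^*$, the equilibrium payoffs form a vertical segment and one point off its line. Take a closed rectangle that contains the segment in its interior and excludes the point. Its boundary avoids all equilibrium payoffs for $t_1$ near $t_1^*$.

For slightly larger $t_1$, this rectangle contains no equilibrium payoff, so its boundary is contractible in the complement of the graph. For slightly smaller $t_1$, it contains exactly the payoffs of $L$ and $M$. Its boundary is then a product of conjugates of their rings. Since this product is trivial, the two rings are equivalent. Transport both back to $t^\circ$; this is possible because Player II's three payoffs stay fixed and distinct.

Now hold $t_1=t_1^\circ$ and increase $t_2$ beyond $t_2^*$. Before $t_2^*$, the payoff of $L$ is separated from the others by a fixed gap in its first coordinate. At $t_2^*$, it is separated in its second coordinate. Afterwards it is the only equilibrium payoff. Its ring is thus transported to an outer ring, which proves the claim.

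**(iii) The reduced game is a limit of $\Gamma_1$.** Let $\epsilon\to0$ and $t^\epsilon\to t\in(0,\infty)^2$. Suppose that equilibria $(x^\epsilon,y^\epsilon)$ of $\Gamma_1(t_1^\epsilon/\epsilon,-t_2^\epsilon/\epsilon)$ converge to $(\bar x,\bar y)$. We show that:

* their supports eventually lie in $S,T$;
* $(\bar x,\bar y)$ is an equilibrium of $\Gamma_0(t)$;
* their payoffs converge to its payoff.

The games have the form

$$(A^\epsilon+t_1^\epsilon Q_0/\epsilon,\;B^\epsilon-t_2^\epsilon Q_0/\epsilon),\qquad A^\epsilon\to A+t_1Q_1,\quad B^\epsilon\to B-t_2Q_1.$$

Multiplying by $\epsilon$ shows that $(\bar x,\bar y)$ is a saddle point of $Q_0$. So is $(x^*,y^*)$, with value zero. Interchanging the two saddle points gives $\bar x\in X_0$ and $\bar y\in Y_0$. Since $Q_0\bar y$ equals $0$ on $S$ and $-1$ elsewhere, $x^\epsilon$ is eventually supported in $S$. Likewise, $y^\epsilon$ is eventually supported in $T$.

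Let $w^\epsilon$ be the restriction of $Q_0y^\epsilon/\epsilon$ to $S$. It is orthogonal to every member of $X_0$. Player II gains nothing by switching to $y^*$, so $x^\epsilon\cdot w^\epsilon$ is bounded above. Player I gains nothing by switching to a row in $S$, so each coordinate of $w^\epsilon$ is bounded above. As $x^*\cdot w^\epsilon=0$ and $x^*$ is positive on $S$, the vectors $w^\epsilon$ are bounded. Therefore

$$x^\epsilon\cdot w^\epsilon=(x^\epsilon-\bar x)\cdot w^\epsilon\to0,$$

which proves convergence of the payoffs. The term in $Q_0$ vanishes when either player deviates into $X_0$ or $Y_0$. Hence the equilibrium inequalities pass to the limit.

**(iv) Coincidences of payoffs are rare.** We claim that, for $P$ outside a null set, the payoff of $e(u)$ is shared with another equilibrium at only finitely many points of (9) with $u_1u_2\ne0$.

Write $e(u)=(x,y)$. Let the other equilibrium be $(x',y')$, with supports $S',T'$. By (R1), $x'\ne x$ and $y'\ne y$. Consider all tuples $(P,u_1,g_1,y,y')$ in which $u_1\neq0$, the strategies $y\ne y'$ have supports $T,T'$, and

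$$(A+u_1P)y=g_1\ \text{ on }S,\qquad (A+u_1P)y'=g_1\ \text{ on }S'.$$

Distinct probability vectors are linearly independent. These are therefore $|S|+|S'|$ independent linear conditions on $P$. The other variables supply $|T|+|T'|$ parameters, and $|S|=|T|$. So the tuples form a semialgebraic set of dimension at most $mn+|T'|-|S'|$.

For almost every $P$, the fiber over $P$ is empty if $|T'|<|S'|$, and finite if $|T'|=|S'|$. The same argument for Player II excludes $|S'|<|T'|$ and leaves finitely many $u_2$ when the sizes agree. Taking all pairs $S',T'$ proves the claim and specifies the null set of Step (4).

**(v) Joining the pieces.** The homotopy of part (ii) has compact image. Rescale it by $t\mapsto(t_1/\epsilon,-t_2/\epsilon)$. By (iii), for small $\epsilon$ the rescaled homotopy avoids $Z$ and ends in an outer ring of $\Gamma_1$.

It begins with a circle over $u^\circ=(t_1^\circ/\epsilon,-t_2^\circ/\epsilon)$, centered at the payoff of $M$. By (i) and (iii), $e(u^\circ)$ tends to $M$, so its payoff lies inside this circle for small $\epsilon$. Conversely, equilibria with payoffs in the closed disc tend to $M$. They eventually have supports exactly $S,T$, and so equal $e(u^\circ)$ by (R1). The circle is therefore equivalent to the ring at the payoff of $e(u^\circ)$.

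Fix such an $\epsilon$. Join $u^\circ$ to $0$ by a path in (9) that avoids the finite set of part (iv) and meets the axes only at $0$. The payoff of $e(u)$ is unshared along this path; at $u=0$ this is hypothesis (b). Compactness and (R2) show that it stays a distance bounded below from all other equilibrium payoffs. Transporting the ring, we conclude that the ring at $(u,g)=(0,0)$ is equivalent to an outer ring.

**(vi) The surface.** Now rescale $P$ as in Step (4). Every $(u,g)\in Z$ satisfies

$$|g|\le c_0+|u|/4$$

for a constant $c_0$. An outer ring can therefore be enlarged and moved to the loop $(0,-z/\beta)$, $|z|=\rho$, with $\rho$ large. The points $(\theta z,-z/\beta)$ avoid $Z$ for $0\le\theta\le1$ and $|z|\ge\rho$. Thus an outer ring is equivalent to the large loop $(z,-z/\beta)$, $|z|=\rho$.

By (b) and (R2), the set $Z$ near the origin is exactly the graph of $(\varphi_1,\varphi_2)$. Choose $|\lambda_j|>|\varphi_j'(0)|$. For some $\delta\in(0,1)$ with $\delta<\rho$, the points $(\theta z,\Lambda z)$ avoid $Z$ whenever $0\le\theta\le1$ and $0<|z|\le\delta$. So the small loop $(z,\Lambda z)$, $|z|=\delta$, is homotopic to the ring at $(0,0)$. Its direction is determined by the sign of $\lambda_1\lambda_2$.

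Choose this sign so that the small and large loops are homotopic without reversal. The homotopy defines $(U,W)$ on $\delta\le|z|\le\rho$, and (6) defines it elsewhere. ∎

### 3.2. Construction II: The Second State

*Step (1).* Put

$$h(z)=z-U(z),\qquad f(z)=W(z)+U(z)/\beta,\qquad \nu_j=\lambda_j+1/\beta.$$

By (6), $h$ and $f$ are continuous with compact support. For $|z|\le\delta$, we have $h(z)=0$ and $f(z)=(\nu_1z_1,\nu_2z_2)$. Take a continuous $\chi:\mathbb R^2\to[0,1]$ equal to $1$ for $|z|\le\delta/2$ and to $0$ for $|z|\ge\delta$.

*Step (2).* Take a large integer $R$, and then a small $\mu$ with $1/\mu$ an integer. Let $J=\mu\mathbb Z\cap[-R,R]$. In state 2, Player I chooses $(\xi,a)\in J^2\times\{-1,1\}$, and Player II chooses $(\zeta,\omega,b)\in J^2\times J\times\{-1,1\}$.

*Step (3).* With $\eta=\mu^2$, define the entries

$$\begin{aligned}
P_2&=\eta\,(2\xi_1+2\omega+a+b),\\
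A_2&=(1-\chi(\zeta))f_1(\zeta)+\chi(\zeta)\nu_1b-\eta\big(|\xi-h(\zeta)-(0,\omega)|^2+ab\big),\\
B_2&=(1-\chi(\xi))f_2(\xi)-\chi(\xi)\nu_2a-\eta\big(|\zeta-\xi|^2+\omega^2-ab\big).
\end{aligned} \tag{10}$$

Only the terms in $\eta$ affect incentives, since a player's other terms depend on the opponent's choice alone. The incentives make the players solve $U(z)=u$ approximately, and the other terms then pay approximately $f(z)$.

**Proof that (b) implies (c).** For fixed $R$ and small $\mu$, the entries of $P_2$ lie in $[-1/4,1/4]$, and the rewards have a bound independent of $R$. Equation (4) gives $|u|/\beta\le c_1+|u|/2$, with $c_1$ independent of $R$ and $\mu$. Thus $|u|\le2c_1$ in every stationary equilibrium. Fix $R>2c_1+\sup|h|+1$.

Write $\mathbb E$ for expectation under the equilibrium strategies in state 2. Completing squares in (3) and (10) shows that the alternatives in use satisfy the following conditions.

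* The choice $\xi$ is a grid point nearest to $\mathbb Eh(\zeta)+(u_1,\mathbb E\omega)$.
* The choice $\zeta$ is a grid point nearest to $z:=\mathbb E\xi$.
* The choice $\omega$ is a grid point nearest to $u_2$.
* The sign $a$ maximizes $a(u_1-\mathbb Eb)$, and the sign $b$ maximizes $b(u_2+\mathbb Ea)$.

By the choice of $R$, the targets lie within the range of the grid. Hence every $\xi$ and $\zeta$ in use is within $2\mu$ of $z$. The last condition is that of matching pennies, and gives

$$\mathbb Eb=u_1,\quad \mathbb Ea=-u_2\qquad\text{whenever }|u|<1. \tag{11}$$

Let $\mu\to0$, and take any sequence of stationary equilibria along which $(z,u)\to(\bar z,\bar u)$. The conditions above give $\bar z=h(\bar z)+\bar u$, that is, $\bar u=U(\bar z)$.

We also have $\pi_2\to f(\bar z)$. This is immediate from (10) if $\chi(\bar z)=0$. Otherwise $\bar u=\bar z$ and $|\bar z|<1$, and it follows from (10) and (11).

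By (4), $\pi_1\to W(\bar z)$. Since $Z$ is closed, (7) gives $\bar z=0$. Thus $z$, $u$, and $\pi_1$ tend to zero, uniformly over all stationary equilibria.

For small $\mu$, it follows from (b) and (R2) that $e_1$ is the continuation of $e$. Also, $\chi=1$ and $h=0$ at all grid points in use. Equations (4), (10), and (11) now give

$$\lambda_ju_j-\varphi_j(u_j)=O(\eta),\qquad j=1,2.$$

Since $\lambda_j\ne\varphi_j'(0)$, we obtain $u=O(\mu^2)$, and so $|u|<\mu/2$. The grid conditions then give, in turn, $\omega=0$, $\xi=0$, and $\zeta=0$.

With these choices, $\pi_2=(\nu_1u_1+\eta u_1^2,\ \nu_2u_2-\eta u_2^2)$ exactly. Equation (4) becomes

$$\lambda_1u_1+\eta u_1^2=\varphi_1(u_1),\qquad \lambda_2u_2-\eta u_2^2=\varphi_2(u_2). \tag{12}$$

In a neighborhood of zero independent of $\mu$, the only solution is $u=0$.

For small $\mu$, therefore, the only stationary equilibrium plays $e$ in state 1. In state 2 it plays $\xi=\zeta=0$ and $\omega=0$, with $a$ and $b$ uniform. Its payoffs are $V=0$, so $G_1(V)=G$. This proves (c).

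It remains to consider perturbations. The equilibrium in state 2 is quasi-strict and restricts to matching pennies on its supports, so it is regular. By compactness, all stationary equilibria of nearby stochastic games are close to the one just found. By (R2), they use the continuations of its two one-shot equilibria.

Along these continuations, the Jacobian of $\pi_2-\pi_1-u/\beta$ at the unperturbed solution is $\operatorname{diag}(\lambda_j-\varphi_j'(0))$, by (12). This matrix is invertible. The implicit function theorem gives uniqueness and smooth dependence on the data, which completes the proof of Theorem 2.1. ∎

## 4. Consequences for the Algorithm

A *selection rule* assigns to each bimatrix game a nonempty set of its equilibria, namely those that the subroutine is able to return. The extension of Algorithm II proposed in Ref. 2 repeats the following steps.

*Step (1).* In each $G_i(V^{(r-1)})$, take an equilibrium allowed by the rule. Let $g_i^{(r)}$ be its payoff.

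*Step (2).* Let $V^{(r)}$ be the discounted payoffs of the resulting stationary pair.

The choice within the allowed set is unrestricted. A *fixed point* is a vector that some allowed choice reproduces. One exists exactly when some stationary equilibrium is allowed by the rule in every state.

**Theorem 4.1.** Fix $\beta\in(0,1)$ and a selection rule.

(i) Let $e$ be a regular equilibrium of $G$ whose payoff is unshared. If the rule omits $e$, then the algorithm has no fixed point in some two-state game.

(ii) Suppose that the rule also omits the continuation of $e$ in all games near $G$. Then there are $c>0$ and a nonempty open set of two-state games in which $\|V^{(r)}-V^{(r-1)}\|\ge c$ for every $r$, every starting point, and all allowed choices.

(iii) If the algorithm has a fixed point in almost every two-state game of each size, then the rule allows all equilibria of almost every bimatrix game of each size.

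**Proof.** Part (i) follows by taking the game of Theorem 2.1(c).

For (ii), suppose that stochastic games converging to this one admit vectors $V$ and allowed equilibria whose payoffs $g$ satisfy $g-V\to0$. In the maximum norm, $\|g\|\le\max\|q\|+\beta\|V\|$, so the vectors $V$ are bounded. Every limit point is a stationary equilibrium. Hence the auxiliary games in state 1 tend to $G$, and the chosen equilibria tend to $e$. By (R2), these are eventually the omitted continuations, which is a contradiction.

Thus $\|g-V\|$ has a positive lower bound on a neighborhood of the game, uniformly in $V$. If $p^{(r)}$ is the transition matrix of the chosen pair, then

$$g^{(r)}-V^{(r-1)}=(I-\beta p^{(r)})(V^{(r)}-V^{(r-1)}),$$

and (ii) follows.

For (iii), almost every bimatrix game has finitely many equilibria, all quasi-strict (Ref. 15), and hence all regular. In almost every game their payoffs are also distinct. Indeed, suppose that two regular equilibria, with supports of sizes $s$ and $s'$, give Player I the same payoff. This imposes $s+s'$ independent linear conditions on $A$, while the common payoff and Player II's two strategies supply only $s+s'-1$ parameters.

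Fix a regular $e$ with unshared payoff in $G$. For stochastic games near the one constructed for $(G,e)$, let $\Psi$ denote the auxiliary game in state 1 at the unique stationary equilibrium. The map $\Psi$ is smooth.

It also has a smooth local right inverse. Given $G'$ near $G$, let $e'$ be the continuation of $e$, with payoff $g'$. Use the rewards $G'-g'$ in state 1 of the game of Section 3, and then add $(1-\beta)g'$ to all rewards. Equation (4) still holds at $u=0$, and the auxiliary game in state 1 is $G'$.

Consequently $\Psi$ is a submersion, and in local coordinates it is a projection onto a neighborhood of $G$. If the rule omitted $e'$ on a nonnull subset of this neighborhood, the preimage would be a nonnull set of games without a fixed point. So that subset is null. By (R2), the corresponding sets of pairs $(G',e')$ are open in the equilibrium graph. Countably many of them therefore cover all regular equilibria with unshared payoff, and (iii) follows. ∎

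Every $n\times n$ game near $(I,I)$ has at least $2^n-1$ regular equilibria, one for each nonempty common support. A rule satisfying the hypothesis of (iii) must allow all of them in almost every such game. The Lemke–Howson method, by comparison, has $2n$ starting labels.

Shapley (Ref. 16) showed that a nondegenerate game with $2k+1$ equilibria has $k$ of index −1, in the present-day sign convention. He also showed that Lemke–Howson paths from the artificial equilibrium never end at these. The index is locally constant. Thus each of these equilibria, if its payoff is unshared, yields an open set of failures as in (ii).

### 4.1. An Explicit Example

For the Lemke–Howson method, started from the artificial equilibrium with any missing label, two alternatives per player are enough. Let $k,l\in\{-1,1\}$, $c=4/\beta$, and $K=c+5$. The game is given in Table 1.

**Table 1.** A two-state game, for any $\beta\in(0,1)$.

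| State | Reward to I | Reward to II | Probability of moving to state 2 |
|---|---|---|---|
| 1 | $kl$ | $kl+Kk$ | $1/2-k/4$ |
| 2 | $kl+Kl$ | $kl$ | $1/2-l/4$ |

The only stationary equilibrium has both players randomize equally in both states. Yet, for every $V$, the Lemke–Howson method applied to $G_1(V)$ gives Player II a pure strategy.

**Proof.** Let $x,y$ be the means of $k,l$ in state 1, and let $x',y'$ be their means in state 2. Put $(a,b)=-u/4$, and read $\operatorname{sgn}0$ as $[-1,1]$. The equilibrium conditions are

$$x\in\operatorname{sgn}(y+a),\quad y\in\operatorname{sgn}x,\quad x'\in\operatorname{sgn}y',\quad y'\in\operatorname{sgn}(x'+b). \tag{13}$$

Equation (4) reads

$$ca=|y+a|-|y'|-(K+a)y',\qquad cb=|x|+(K+b)x-|x'+b|. \tag{14}$$

If $x=\pm1$, then (14) gives $cxb+2|b|\ge K-2=c+3$. This forces $xb>1$, and hence $y'=x$. If $y'=\pm1$, the same estimate gives $-y'a>1$, and hence $x=-y'$. Each case implies the other, and together they are contradictory.

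Thus $|x|,|y'|<1$, so $y=-a$ and $x'=-b$. Equations (14) become

$$(c+y')a=-|y'|-Ky',\qquad (c-x)b=|x|+Kx.$$

Hence $b$ has the sign of $x$, and $a$ has the sign of $-y'$.

If $x\ne0$, then $y=-a$ has the sign of $x$. So does $y'$, and so does $x'=-b$. This contradicts the sign of $b$. Therefore $x=0$, and then $b,x',y',a,y$ vanish in turn.

Finally, consider state 1 for arbitrary $V$. If $|a|<1$, the pairs $(1,1)$ and $(-1,-1)$ are strict equilibria. Each Lemke–Howson path introduces one pure strategy and its best reply, and stops at one of these pairs. If $|a|\ge1$, the first two conditions in (13) force $y=\pm1$ in every equilibrium. ∎

The proof of Theorem 4.1(ii) applies to this game. In it, and in all nearby games, the value sequence fails to converge from every starting point. Since the sequence is bounded, it cannot be monotone for both players, contrary to the assertion in Ref. 2.

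## 5. Discussion and Conclusions

In the zero-sum case, Algorithm II needs only one solution of each auxiliary game. In the two-person nonzero-sum case, it needs access to every equilibrium of almost every auxiliary game merely to have a fixed point in almost every stochastic game. This holds with two states, at any fixed discount factor in $(0,1)$, and with transition probabilities bounded away from zero. The same conclusion applies to value iteration and to damped variants, because they have the same fixed points.

The results have three limits. The number of alternatives in state 2 of the general construction is finite, but we give no bound on it. Condition (b) of Theorem 2.1 is necessary for every equilibrium, but its sufficiency is proved only for isolated ones. Finally, the results concern stationary equilibria and rules that depend on the auxiliary game alone. They do not restrict methods that use the rest of the stochastic game to decide which equilibria to consider.

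## References

1. Shapley, L. S., *Stochastic Games*, Proceedings of the National Academy of Sciences, Vol. 39, pp. 1095–1100, 1953.
2. Rao, S. S., Chandrasekaran, R., and Nair, K. P. K., *Algorithms for Discounted Stochastic Games*, Journal of Optimization Theory and Applications, Vol. 11, pp. 627–637, 1973.
3. Pollatschek, M. A., and Avi-Itzhak, B., *Algorithms for Stochastic Games with Geometrical Interpretation*, Management Science, Vol. 15, pp. 399–415, 1969.
4. Van der Wal, J., *Discounted Markov Games: Generalized Policy Iteration Method*, Journal of Optimization Theory and Applications, Vol. 25, pp. 125–138, 1978.
5. Badger, K., Huang, J., and Petrik, M., *Convergence of Fast Policy Iteration in Markov Games and Robust MDPs*, Proceedings of the AAAI Conference on Artificial Intelligence, 2026; arXiv:2508.06661.
6. Lemke, C. E., and Howson, J. T., *Equilibrium Points of Bimatrix Games*, SIAM Journal on Applied Mathematics, Vol. 12, pp. 413–423, 1964.
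7. Fink, A. M., *Equilibrium in a Stochastic n-Person Game*, Journal of Science of the Hiroshima University, Series A-I, Vol. 28, pp. 89–93, 1964.
8. Sobel, M. J., *Noncooperative Stochastic Games*, Annals of Mathematical Statistics, Vol. 42, pp. 1930–1935, 1971.
9. Kearns, M., Mansour, Y., and Singh, S., *Fast Planning in Stochastic Games*, Proceedings of the Sixteenth Conference on Uncertainty in Artificial Intelligence, 2000; arXiv:1301.3867.
10. Zinkevich, M., Greenwald, A., and Littman, M. L., *Cyclic Equilibria in Markov Games*, Advances in Neural Information Processing Systems, Vol. 18, 2005.
11. Von Schemde, A., and von Stengel, B., *Strategic Characterization of the Index of an Equilibrium*, Algorithmic Game Theory, Lecture Notes in Computer Science, Vol. 4997, pp. 242–254, 2008.
12. Govindan, S., Laraki, R., and Pahl, L., *On Sustainable Equilibria*, arXiv:2005.14094, 2020.
13. McLennan, A., and Tourky, R., *From Imitation Games to Kakutani*, Working Paper, 2005.
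14. Jansen, M. J. M., *Regularity and Stability of Equilibrium Points of Bimatrix Games*, Mathematics of Operations Research, Vol. 6, pp. 530–550, 1981.
15. Harsanyi, J. C., *Oddness of the Number of Equilibrium Points: A New Proof*, International Journal of Game Theory, Vol. 2, pp. 235–250, 1973.
16. Shapley, L. S., *A Note on the Lemke–Howson Algorithm*, Mathematical Programming Study, Vol. 1, pp. 175–189, 1974.
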